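# Reducing Many Impression Categories to One by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rui, Liu, and Whinston showed that the optimal allocation of many categories of divisible advertising impressions reduces to single-category problems. In their model, each agent's utility is a continuously differentiable, strictly increasing, strictly concave function of a nonnegative linear combination of the categories. We give a short, self-contained proof of this reduction. The simplest earlier arguments known to us construct trades around cycles and cancel the cycles one at a time. We use one linear map, which sends an allocation to the agents' linear scores and the category totals. At a suitably chosen optimum, this map is injective but not surjective on each component of the support, so each component is a tree. The one dimension missing from its image gives both the exchange rates and the single-category supply constraint. The proof uses no cycle computations, induction, or duality theorem.

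**Keywords:** display advertising, Pareto optimality, regular allocations, dimension counting

## 1 Introduction

A seller of display advertising has many categories of impressions, and its buyers substitute among them at different rates. Dividing one category efficiently is easy, since a single price equalizes marginal valuations. Dividing many categories requires deciding who holds what as well as how much.

Rui, Liu, and Whinston (2012), henceforth RLW, show that these two decisions can be separated. Their main theorem is stated in their Propositions 7–10 and Lemma 1. Under the assumptions on utilities given in Section 3, it has three parts.

- **Regularity.** Every Pareto optimal allocation is equivalent, by a trade that changes nobody's utility, to one whose pattern of holdings is *regular*. In particular, some optimal allocation is regular.
- **Standardization.** A connected regular pattern of desirable holdings determines exchange rates among its categories. At these rates the categories merge into one. The single-category solution converts back uniquely, and the result is optimal for that pattern if it is nonnegative.
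- **Aggregation.** For a regular Pareto optimal pattern, the solutions on its components form a global optimum if they are nonnegative and pass a price test across components.

We prove all three parts. We also show that some pattern always passes the test, once categories with no supply or no interested agent are deleted.

Regularity means that the bipartite graph of holdings is a forest. The existing proofs that such a forest can be found follow two routes. The first cancels cycles: it computes transfers that keep successive agents on a cycle indifferent, examines the last agent, trades until a holding vanishes, and repeats. The second obtains supporting prices from a duality argument, rescales the problem to a transportation problem, and then rules out cycles there.

Our proof replaces both routes with a count. Among the allocations equivalent to a given Pareto optimal one, take a vertex. Suppose a component of its graph has $e$ edges and $v$ nodes. Changing the $e$ holdings changes $v$ numbers linearly, namely one score for each agent and one total for each category. This map is injective because the allocation is a vertex. It is not surjective, because otherwise one score could rise with everything else fixed. Hence $e<v$, and the component is a tree. The same map then gives standardization, because its image is a hyperplane whose equation is the single-category supply constraint.

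Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 treats one category and Section 5 treats many. Section 6 concludes. All proofs are in Appendix A.

## 2 Related Literature

**Display Advertising.** The model, the theorem, and the notions of regularity and standardization are due to RLW. We cite the numbering of their working paper; a later version appeared as Rui et al. (2017). Their proof of regularity rests on a product criterion for profitable cycles, a reversal rule, and a reduction of general trades to cycles (their Propositions 3–5), followed by repeated cancellation. They obtain the exchange rates and the number of holdings by two inductions, and they justify standardization through Kuhn–Tucker conditions. We use none of these results.

**Fair Division.** Bogomolnaia et al. (2016, Lemma 1) prove by cycle cancelling that every efficient utility profile under additive utilities is attained on a forest. Sandomirskiy and Segal-Halevi (2022) extend this to mixtures of goods and bads, and they also characterize efficiency by supporting weights. Such weights, together with the forest structure of the vertices of transportation polytopes (see Peyré and Cuturi, 2019, Chapter 3), give the second route above.

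The closest work, and the simplest complete treatment we know, is Andelman et al. (2021, Sections 3.2–3.3), which assumes positive coefficients. It makes three separate constructions. It builds and iterates a trade around a cycle to obtain a forest, it builds prices outward from the root of each tree, and it builds a second cyclic trade to show that no agent prefers another good in her own tree. Here the first two conclusions follow from the rank of one map, and the third follows by inverting that map at one point.

**Resource Allocation and Linear Programming.** For concave returns, Einbu (1978) showed that some optimum has at most $N+M-1$ positive entries, where $N$ is the number of activities and $M$ the number of resources. Einbu (1984) and Washburn (1995) gave finite solution methods. Counting equations at a vertex is also an old idea. Wilson (1998) uses basic solutions to bound the number of shared goods. Lenstra et al. (1990) use the count to show that each component of a fractional schedule has at most as many edges as nodes. Node multipliers on trees are standard in generalized network flows (Ahuja et al., 1993, Chapter 15).

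We borrow these ideas. Our contribution is the proof obtained from two observations: Pareto optimality makes the count strict on every component, and the missing dimension is exactly RLW's standardized problem.

## 3 Model Setup

There are $N$ agents, indexed by $i$, and $M$ categories, indexed by $m$. The supply is $w\in\mathbb R^M_{\ge0}$, and the valuation coefficients are $\alpha_{im}\ge0$. Category $m$ is *desirable* for agent $i$ if $\alpha_{im}>0$. For any real $N\times M$ matrix $x$, define the *scores* and *totals*

$$
s_i(x)=\sum_m\alpha_{im}x_{im},\qquad t_m(x)=\sum_i x_{im}.
$$

An *allocation* is a matrix $x\ge0$. Agent $i$ values it at $u_i(x)=Q_i(s_i(x))$, where $Q_i:[0,\infty)\to\mathbb R$ is continuously differentiable, strictly increasing, and strictly concave. The allocation problem is

$$
\text{(P)}\qquad \max_x\ \sum_i u_i(x)\quad\text{s.t.}\quad x\ge0,\ \ t(x)\le w.
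$$

It has a solution by compactness.

An *indicator matrix* $D$ is a binary $N\times M$ matrix. We identify it with the bipartite graph on agents and categories whose edges are the ones of $D$. It *indicates* a real matrix $x$ if $x$ vanishes outside those edges. The *support* of $x$ is the indicator matrix of its nonzero entries. The constrained problem (CP) is (P) with the added requirement that $D$ indicate $x$.

We write $E_{im}$ for the matrix with a one at $(i,m)$ and zeros elsewhere, and $\mathbf 1_k$ for the $k$-th unit vector.

## 4 Optimal Allocation of a Single Category

Given numbers $p_i>0$ and a supply $W\ge0$, the single-category problem is

$$
\text{(SP)}\qquad \max_y\ F(y)=\sum_i Q_i(y_i/p_i)\quad\text{s.t.}\quad y\ge0,\ \ \sum_i y_i\le W.
$$

We need only the following familiar facts about it.

**Lemma 1.** *Problem (SP) has a unique solution $y^*$, and $\sum_i y_i^*=W$. There is a number $\mu\ge0$ such that, for every $i$,*

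$$
Q_i'(y_i^*/p_i)\le\mu p_i,\quad\text{with equality if } y_i^*>0. \tag{1}
$$

We call any such $\mu$ a *shadow price*.

## 5 Optimal Allocation of Multiple Categories

### 5.1 A Motivating Example

**Example 1.** Suppose two agents each hold some of two categories. The four holdings determine four numbers, two scores and two totals, through a square matrix. If this matrix is invertible, a small change in holdings raises one score and fixes the other three numbers, so the allocation is not Pareto optimal. If it is singular, some nonzero change fixes all four numbers, so the allocation is the midpoint of two equivalent ones. We never have to determine which case occurs.

In general, let $C$ be a connected component of an indicator matrix, with $e\ge1$ edges and $v$ nodes. A real matrix $h$ indicated by $C$ affects only the scores and totals at the nodes of $C$. Listing these gives a linear map

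$$
L_C:\mathbb R^e\to\mathbb R^v,\qquad L_C(h)=\big((s_i(h))_{i\in C},\ (t_m(h))_{m\in C}\big).
$$

Since $C$ is connected, $e\ge v-1$, with equality exactly when $C$ is a tree.

### 5.2 Pareto Optimality

**Definition 1.** A *trade* is a real matrix $h$ with $t(h)=0$. It is *feasible* on $x$ if $x+h\ge0$. It is *profit neutral* if $s(h)=0$, and *profitable* if $s(h)\ge0$ and $s(h)\ne0$. An allocation is *Pareto optimal* if no feasible trade on it is profitable. An indicator matrix is *Pareto optimal* if every allocation it indicates is.

Because each $Q_i$ is strictly increasing, these definitions in terms of scores agree with RLW's definitions in terms of utilities. Every solution of (P) is Pareto optimal.

**Lemma 2.** *Let $x$ be an allocation with support $D$. The following are equivalent: (a) $x$ is Pareto optimal; (b) no profitable trade is nonnegative outside $D$; (c) $D$ is Pareto optimal.*

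### 5.3 Regularity

An agent *connects* two categories if she is adjacent to both in $D$. These connections form the *connectivity graph* on the categories.

**Definition 2.** $D$ is *regular* if the following holds for every category $m$ and every component $S$ of the connectivity graph with $m$ deleted: at most one agent connects $m$ to categories in $S$.

**Lemma 3.** *$D$ is regular if and only if it is a forest.*

The first part of the theorem is RLW's Proposition 7. It allows zero coefficients and zero supplies.

**Proposition 1.** *Every Pareto optimal allocation is carried by a feasible profit-neutral trade to an allocation whose support is regular and Pareto optimal. In particular, (P) has a solution with such a support.*

We turn to standardization. Call $D$ *connected* if its bipartite graph is connected. In RLW's terms, the connectivity graph is connected and no row is zero. The next result contains their Lemma 1 and Proposition 8.

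**Proposition 2.** *Let $D$ be connected and regular, with $\alpha_{im}>0$ on its edges. Then $D$ has $N+M-1$ edges, and the equations*

$$
p_i\alpha_{im}=r_m\qquad\text{for all edges }(i,m)\text{ of }D \tag{2}
$$

*have a strictly positive solution $(p,r)$, unique up to a common factor. Moreover, $L_D$ is a bijection onto the hyperplane*

$$
H=\{(s,t):\ p\cdot s=r\cdot t\}.
$$

Eliminating $p$ from (2) gives $r_m/r_n=\alpha_{im}/\alpha_{in}$ whenever $i$ connects $m$ and $n$. Thus $r$ is RLW's *exchange rate vector*. The positivity assumption is the one implicit in these ratios. Their *standardized problem* is (SP) with this $p$ and with $W=r\cdot w$. The next result is their Proposition 9.

**Proposition 3.** *Under the assumptions of Proposition 2, let $y^*$ solve the standardized problem. Exactly one real matrix $x$ indicated by $D$ satisfies*

$$
\sum_m r_mx_{im}=y_i^*\ \text{ for all } i,\qquad \sum_i x_{im}=w_m\ \text{ for all } m. \tag{3}
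$$

*If $x\ge0$, then $x$ solves (CP).*

**Example 2.** One component in RLW's Example 7 has three edges, with $\alpha_{22}=0.5$, $\alpha_{42}=0.1$, and $\alpha_{44}=0.3$. The image of $L_C$ is the hyperplane $2s_2+10s_4=t_2+3t_4$. The exchange rates are therefore $(1,3)$, and the supplies $(8,6)$ become their $26$ standardized impressions.

### 5.4 Decomposition and Aggregation

In this subsection, every category is assumed to be desirable for some agent. Other categories do not affect (P) and can be deleted.

Let $D$ be regular and Pareto optimal, with no zero column. Its edges have positive coefficients. Indeed, if $\alpha_{im}=0<\alpha_{jm}$ for an edge $(i,m)$, the trade $E_{jm}-E_{im}$ contradicts Lemma 2. We may therefore apply Proposition 3 to each component $C$ that has an edge. Give nothing to isolated agents, and call the assembled matrix $x$ the *candidate* of $D$. For $m\in C$, put $\lambda_m=\mu_Cr_m$, where $\mu_C$ is a shadow price of the standardized problem on $C$.

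The candidate *passes the test* if $x\ge0$ and

$$
g_{im}:=\alpha_{im}Q_i'(s_i(x))\le\lambda_m\quad\text{whenever $i$ and $m$ lie in different components.} \tag{4}
$$

The next result is RLW's Proposition 10.

**Proposition 4.** *Let $D$ be regular and Pareto optimal, with no zero column. If its candidate passes the test, then the candidate solves (P).*

Pareto optimality of $D$ is RLW's standing requirement on constrained problems, and it cannot be dropped here.

**Example 3.** Take $Q_1(s)=Q_2(s)=\log(1+s)$, $w=(1,3)$, and

$$
\alpha=\begin{pmatrix}1&1\\2&1\end{pmatrix},\qquad D=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
$$

System (3) gives $x=\begin{pmatrix}1&1\\0&2\end{pmatrix}$. Condition (4) is empty because $D$ is connected. Yet it is profitable for agent 1 to give her unit of category 1 to agent 2 in exchange for a unit of category 2.

Finally, the reduction always succeeds for some $D$. Categories with zero supply can also be deleted from (P), so the assumption below costs nothing.

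**Proposition 5.** *If every $w_m$ is positive, then some regular, Pareto optimal $D$ with no zero column has a candidate that passes the test.*

## 6 Summary

RLW's reduction follows from the rank of the map from holdings to scores and totals. Pareto optimality prevents this map from being surjective on a component, and choosing a vertex makes it injective. Its image is then a hyperplane, which is the supply constraint of a single category. The argument establishes that a suitable indicator matrix exists and that the test recognizes an optimum. It does not bound the running time of RLW's heuristic search for that matrix.

## Appendix A

### Proof of Lemma 1

The function $F$ is continuous, strictly concave, and strictly increasing on a compact convex set. So the maximizer exists, is unique, and uses all of $W$. Let $\mu=\max_i Q_i'(y_i^*/p_i)/p_i$. If an agent with $y_i^*>0$ did not attain this maximum, a small transfer from her to an agent who does would increase $F$. ∎

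### Proof of Lemma 2

A trade that is nonnegative outside $D$ becomes feasible on $x$ when multiplied by a small $\epsilon>0$, so (a) implies (b). A trade feasible on any allocation indicated by $D$ is nonnegative outside $D$, so (b) implies (c). Clearly (c) implies (a). ∎

### Proof of Lemma 3

Two categories other than $m$ lie in the same component $S$ of Definition 2 exactly when a path in $D$ joins them and avoids $m$. So regularity fails at $m$ exactly when two distinct agents adjacent to $m$ are joined by a path avoiding $m$. This says that $m$ lies on a cycle of $D$, and every cycle contains a category. ∎

### Proof of Proposition 1

Let $x$ be Pareto optimal, and let $z$ be a vertex of the nonempty polytope

$$
Z=\{z\ge0:\ s(z)=s(x),\ t(z)=t(x)\}.
$$

The trade $z-x$ is feasible and profit neutral. Since $z$ has the same scores and totals as $x$, it is Pareto optimal. By Lemma 2, so is its support. Let $C$ be a component of that support with $e\ge1$ edges and $v$ nodes.

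*$L_C$ is injective.* If $L_C(h)=0$, then $z\pm\epsilon h\in Z$ for small $\epsilon>0$. Since $z$ is a vertex, $h=0$.

*$L_C$ is not surjective.* Otherwise, for an agent $i\in C$, some $h$ indicated by $C$ would have $s(h)=\mathbf 1_i$ and $t(h)=0$. This contradicts Lemma 2.

Hence $e<v$, so $C$ is a tree, and the support is regular by Lemma 3. If $x$ solves (P), so does $z$. ∎

### Proof of Proposition 2

By Lemma 3, $D$ is a tree, so $e=v-1=N+M-1$.

The image of $L_D$ is spanned by the vectors $L_D(E_{im})=(\alpha_{im}\mathbf 1_i,\mathbf 1_m)$, one for each edge. Thus (2) says exactly that $(p,-r)$ is orthogonal to the image. Since $e<v$, there is a nonzero solution.

Across each edge, (2) makes $p_i$ and $r_m$ fixed positive multiples of each other. Since $D$ is connected, one coordinate of a solution determines all the others, and they all have the same sign. The solutions therefore form a line spanned by a strictly positive $(p,r)$.

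It follows that the image is $H$. As $\dim H=v-1=e$, the map $L_D$ is a bijection onto $H$. ∎

### Proof of Proposition 3

For any $x$ indicated by $D$, equation (2) gives $\sum_m r_mx_{im}=p_is_i(x)$. So (3) reads

$$
L_D(x)=\big((y_i^*/p_i)_i,\ w\big).
$$

This point lies in $H$ because $\sum_i y_i^*=r\cdot w$. By Proposition 2, there is exactly one solution $x$. If $x\ge0$, it is feasible for (CP) and has value $F(y^*)$.

Now let $x'$ be any feasible point of (CP), and put $y_i'=p_is_i(x')\ge0$. Then $\sum_i y_i'=r\cdot t(x')\le r\cdot w$, so $y'$ is feasible for (SP). The value of $x'$ is therefore $F(y')\le F(y^*)$. ∎

### Proof of Proposition 4

Let $i$ and $m$ lie in the same component $C$. By Proposition 2, some $h$ indicated by $C$ has $s(h)=(r_m/p_i)\mathbf 1_i$ and $t(h)=\mathbf 1_m$. The trade $E_{im}-h$ is nonnegative outside $D$. It changes only the score of $i$, and changes it by $\alpha_{im}-r_m/p_i$. Lemma 2 therefore gives $\alpha_{im}\le r_m/p_i$. Using (1) and $s_i(x)=y_i^*/p_i$, we get

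$$
g_{im}\le\frac{r_m}{p_i}\,Q_i'(y_i^*/p_i)\le\mu_Cr_m=\lambda_m. \tag{5}
$$

If $x_{im}>0$, then $(i,m)$ is an edge, and $y_i^*>0$ because $x\ge0$. In that case both inequalities in (5) are equalities.

Together with (4), this shows that $g_{im}\le\lambda_m$ for all pairs, with equality wherever $x_{im}>0$. For any $x'$ feasible for (P), concavity now gives

$$
\sum_i\big(u_i(x')-u_i(x)\big)\le\sum_{i,m}g_{im}(x'_{im}-x_{im})\le\sum_m\lambda_m\big(t_m(x')-w_m\big)\le0.
$$

Since $x\ge0$ and $t(x)=w$, the candidate solves (P). ∎

### Proof of Proposition 5

By Proposition 1, (P) has a solution $z$ whose support $D$ is regular and Pareto optimal. Unused supply could be given to an agent who desires it, so $t(z)=w$. In particular, $D$ has no zero column. Let $x$ be its candidate.

Fix a component $C$ with an edge, and put $y_i=p_is_i(z)$ for $i\in C$. As in the proof of Proposition 3, $y$ is feasible for the standardized problem on $C$. Let $h$ be the restriction of $x-z$ to the edges of $C$. Since $t(h)=0$ and $z$ is positive on those edges, $z+\epsilon h$ is feasible for (P) for small $\epsilon\in(0,1)$. This move changes the objective by

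$$
F\big(y+\epsilon(y^*-y)\big)-F(y).
$$

If $y\ne y^*$, this change is positive, by strict concavity and $F(y^*)\ge F(y)$. Hence $y=y^*$, and $z$ satisfies (3) on $C$. By the uniqueness in Proposition 3, applied to every such component, $x=z\ge0$.

It remains to check (4). Each category $m$ is held by some agent $j$. The equality case of (5), which did not use (4), gives $g_{jm}=\lambda_m$. If $g_{im}>\lambda_m$ for some $i$, a small transfer of category $m$ from $j$ to $i$ would improve on the optimum $z$. So the candidate passes the test. ∎
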